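\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\Sph}{\mathbb S}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Po}{Po}

\begin{document}
\title{Universality and a logarithmic correction for the number of equilibria
in multi-player multi-strategy random evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of isolated internal equilibria of a symmetric $d$-player
$n$-strategy game, for fixed $n\ge2$ and large $d$. The payoffs are independent
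with a common non-degenerate law, which may be discrete. If the variance is
finite, we prove that the mean $E(n,d)$ is asymptotic to $((d-1)/2)^{(n-1)/2}$,
and that the number of equilibria obeys a central limit theorem whose variance
does not depend on the law. If the payoffs have $n+3$ finite moments, we show
that $E(n,d)$ differs from its Gaussian value by
$K_n\log^{n-1}d+O(\log^{n-2}d)$, where $K_n$ is an explicit function of their
skewness and excess kurtosis $\kappa_4$. For two strategies and five finite
moments this gives
$E(2,d)=\sqrt{(d-1)/2}-\kappa_4(64\pi^{3/2})^{-1}\log d+O(1)$.
\end{abstract}

\section{Introduction}

An internal equilibrium of an evolutionary game is a state of the population in
which all strategies are present and equally fit. The number of such states
measures the scope for coexistence. When little is known about the interactions,
one draws the payoffs at random and asks how this number depends on the group
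size $d$ and on the number $n$ of strategies \cite{GT10,HTG12}.

Duong and Han \cite{DH15} expressed its mean $E(n,d)$ as an integral when the
payoffs are Gaussian, and proved in that case that
\begin{equation}\label{eq:old}
\frac{d-1}{\pi\sqrt{2d-3}}\le E(2,d)\le
\frac1\pi\sqrt{d-1}\sqrt{1+\frac\pi2\sqrt{d-1}}.
\end{equation}
They later reduced the upper bound to $O(\sqrt d\log d)$ and made a conjecture
on the growth for general $n$ \cite{DH16}. Can, Duong and Pham \cite{CDP22}
obtained $E(2,d)\sim\sqrt{(d-1)/2}$, again for Gaussian payoffs, and asked about
more strategies, other distributions and fluctuations. Universality and a
central limit theorem for symmetric games are conjectured in
\cite[Section~4]{DH23}, and universality is among the open problems of the
survey \cite{DH25}.

In this paper we ask how much the number of equilibria depends on the payoff
law. We fix any $n\ge2$ and take independent, identically distributed,
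non-constant payoffs. Assuming only a finite variance, we prove both conjectured
properties (Theorem~\ref{thm:univ}). Assuming $n+3$ moments, we prove a much
finer statement about the mean (Theorem~\ref{thm:log}): although $E(n,d)$ has
order $d^{(n-1)/2}$, the Gaussian integral of \cite{DH15} gives it up to an
error $O(\log^{n-1}d)$. We compute the coefficient of $\log^{n-1}d$, which is
non-zero in general. In particular, \eqref{eq:old} is replaced by a formula with
bounded error, valid for every such law with five moments
(Corollary~\ref{cor:two}).

Section~\ref{sec:model} describes the model, the known results that we use, and
the local coordinates in which we work. Section~\ref{sec:results} begins with
two estimates for a small window of the simplex, and then proves the two
theorems. Related work and the origin of the methods are discussed in
Section~\ref{sec:disc}. The proofs of the lemmas are collected in the Appendix.

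\section{Models and Methods}\label{sec:model}

\subsection{Random games and replicator dynamics}

Put $m=n-1$ and $D=d-1$, and let $\Delta=\{x\in(0,1)^n:\sum x_i=1\}$. The
co-players of a focal individual are described by $k\in\mathbb Z_{\ge0}^n$ with
$\sum k_i=D$. If strategy $j$ earns $\alpha^j_k$ against them, its fitness is
\[
\pi_j(x)=\sum_k\alpha^j_k\,b_k(x),\qquad
b_k(x)=\binom{D}{k_1,\dots,k_n}x_1^{k_1}\cdots x_n^{k_n}.
\]
The internal equilibria of the replicator equation
$\dot x_j=x_j(\pi_j-\sum_ix_i\pi_i)$ are the common zeros in $\Delta$ of the
forms $F_j=\pi_j-\pi_n$, $1\le j\le m$. Let $Z$ be the set of isolated ones,
$N=\#Z$ and $E(n,d)=\E N$.

The payoffs $\alpha_k^j$ are independent copies of a non-constant variable $\xi$
with finite variance. Shifting and rescaling all payoffs does not change $Z$, so
we take $\E\xi=0$ and $\E\xi^2=1$. The skewness and excess kurtosis, when they
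exist, are $\kappa_3=\E\xi^3$ and $\kappa_4=\E\xi^4-3$.

We write $E_0(n,d)$ for the mean when $\xi$ is Gaussian. The $F_j$ are
dependent, but in the Gaussian case a constant invertible matrix turns them into
independent identically distributed forms. Hence $E_0(n,d)$ is exactly the
integral in \cite[Lemma~1]{DH15}.

\subsection{Tools from random polynomial theory}

We use the following known results.
\begin{enumerate}[(T1)]
\item A subset of $\R^m$ defined by polynomial equations of degree at most $D$
has at most $(2D)^m$ connected components \cite{Mil64}.

\item (Esseen; see \cite[Lemma 7.17]{TV06}.) For a random vector $Y\in\R^q$ and
$\epsilon>0$,
\[
\sup_w\Prob(|Y-w|\le\epsilon)\le
C_q\epsilon^q\int_{|\theta|\le1/\epsilon}|\E e^{i\theta\cdot Y}|\,d\theta .
\]

\item The resultant of $n$ forms $f_i$ of degrees $d_i$ in $n$ variables
vanishes exactly when they have a common complex projective zero. Its modulus is
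unchanged by permuting the forms, and is at most
$\prod_i\|f_i\|_1^{d_1\cdots d_n/d_i}$, where $\|f\|_1$ is the sum of the moduli
of the coefficients \cite[Lemma 1.3]{Som04}. If $\ell$ is linear and
$\Res(f_1,\dots,f_m,\ell)\ne0$, then $f_1,\dots,f_m$ have $d_1\cdots d_m$ common
projective zeros $y$, counted with multiplicity. Normalising them by
$\ell(y)=1$, one has Poisson's formula \cite[Chapter 3]{CLO05}
\[
\Res(f_1,\dots,f_m,f)=\Res(f_1,\dots,f_m,\ell)^{\deg f}\prod_yf(y).
\]

\item Under a proper holomorphic map between domains of $\C^m$, all regular
values have the same finite number of preimages, and no value has more
\cite[Section 15.1]{Rud80}.

\item (Poincar\'e--Lelong \cite{GH78}.) Let $f$ be holomorphic on a complex
manifold $V$, with $0$ a regular value. For every smooth compactly supported
form $\Phi$ of the appropriate degree,
$\int_{\{f=0\}}\Phi=\pi^{-1}\int_V\log|f|\,i\partial\bar\partial\Phi$.

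\item (Kac--Rice \cite[Chapter 6]{AW09}.) Let $G:\R^m\to\R^m$ be a smooth
Gaussian field, not necessarily centred, with each $G(\zeta)$ non-degenerate.
Its zeros are almost surely non-degenerate. Their intensity is the density of
$G(\zeta)$ at $0$ times $\E[|\det G'(\zeta)|\mid G(\zeta)=0]$. A non-negative
continuous function of values of $G$ may be inserted as a weight. If the
components are centred and independent with common covariance $\mathcal C$, the
intensity is \cite[Theorem 7.1]{EK95}
\[
\pi^{-n/2}\Gamma(n/2)\det\big[\partial_{\zeta_i}\partial_{\zeta'_j}
\log\mathcal C(\zeta,\zeta')\big|_{\zeta'=\zeta}\big]^{1/2}.
\]
\end{enumerate}

\subsection{From the game to local random fields}\label{sec:local}

\paragraph{Arrays.} We shall need to perturb the payoffs. An \emph{array} is a
family of independent payoffs $\alpha_k^j$ distributed as
$(1-\sigma_k^2)^{1/2}\xi+\sigma_kg$, where $\sigma_k\in[0,1]$ and $g$ is an
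independent standard Gaussian. The squares of all these variables are uniformly
integrable. Hence there are $t_0,\tau\in(0,\frac14)$ such that their
characteristic functions $\varphi_k$ and quantile functions $Q_k$ satisfy
\begin{equation}\label{eq:law}
|\varphi_k(t)|\le e^{-t^2/4}\quad(|t|\le t_0),\qquad
\tau\le Q_k(1-v)-Q_k(v)\le2\tau^{-1/2}\quad(\tau\le v\le2\tau).
\end{equation}
The first bound is Taylor's formula and the last is Chebyshev's inequality. If
the middle one failed for all $\tau$, a sequence of these laws would converge to
a point mass, contradicting uniform integrability and unit variance.

Throughout, $D$ is large. Constants $c,C>0$ may depend on $n$, on the law of
$\xi$ and on fixed parameters such as $R,B,q$. They do not depend on $D$, on the
array or on the position in the simplex. We write $|\cdot|$ for the Euclidean
norm, $\|\cdot\|$ for the maximum norm, and
$\D_R=\{\zeta\in\C^m:\|\zeta\|<R\}$. Square roots of vectors are taken
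coordinatewise.

\paragraph{Local fields.} A \emph{centre} is a point $p\in\Delta$ with
$\lambda_i:=Dp_i\ge1$ for all $i$. Given a centre, we label the strategies so
that $\lambda_n\ge\lambda_1\ge\dots\ge\lambda_m$, and set
\[
\Lambda=\sqrt{\lambda_1\cdots\lambda_m},\qquad
s=s(k)=\Big(\frac{k_i-\lambda_i}{\sqrt{\lambda_i}}\Big)_{i\le m},\qquad
\Sigma=\big(\delta_{ij}-\sqrt{p_ip_j}\big)_{i,j\le m}.
\]
The eigenvalues of $\Sigma$ lie in $[1/n,1]$, and $\det\Sigma=p_n$. For
$\zeta\in\C^m$ define
\[
x(\zeta)=\Big(p_1\big(1+\tfrac{\zeta_1}{\sqrt{\lambda_1}}\big),\dots,
p_m\big(1+\tfrac{\zeta_m}{\sqrt{\lambda_m}}\big),p_n\Big),\qquad
a_k(\zeta)=\Lambda^{1/2}e^{-\sum_{i\le m}\sqrt{\lambda_i}\zeta_i}\,b_k(x(\zeta)),
\]
\[
H_j=\sum_k\alpha_k^ja_k,\qquad G=(H_j-H_n)_{j\le m},\qquad
y_k=(a_k,\nabla a_k)\in\C^n .
\]
Let $\ell(x)=\sum x_i$ and $\bar x(\zeta)=x(\zeta)/\ell(x(\zeta))$. The map
$\bar x$ identifies the real zeros of $G$ in
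$\{\zeta_i>-\sqrt{\lambda_i}\text{ for all }i\}$ with the internal equilibria.
The next three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:basis}
Fix $R$. The following hold for every centre and all $\|\zeta\|\le R$.
\begin{enumerate}[1)]
\item $\Lambda b_k(p)=\phi_\Sigma(s)(1+P(s))+O(\lambda_m^{-1}e^{-|s|})$, where
$\phi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density and $P$ is an odd cubic
polynomial with coefficients $O(\lambda_m^{-1/2})$. This includes integer
vectors $k$ with a negative entry, for which we put $b_k=0$.
\item $|y_k(\zeta)|\le C\Lambda^{-1/2}e^{-|s|}$.
\item There is $A=A(R)$ such that
$\sum_{\|s\|\le A}|\theta\cdot y_k(\zeta)|^2\ge c|\theta|^2$ for all
$\theta\in\R^n$.
\end{enumerate}
\end{lemma}

Note that $\sum_ke^{-|s|}\le C\Lambda$. The $C^2$ norm of a holomorphic function
on $\D_R$ is controlled by its $L^2$ norm on $\D_{R+1}$. So for independent
centred real variables $\beta_k$,
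\begin{equation}\label{eq:sup}
\E\Big\|\sum_k\beta_ka_k\Big\|_{C^2(\D_R)}^2\le
C\Lambda^{-1}\sum_ke^{-2|s|}\,\E\beta_k^2 .
\end{equation}

\begin{lemma}\label{lem:small}
Suppose that two coordinates of $x\in\C^n\setminus\{0\}$ have modulus at least
$\|x\|/(2D)$. Then for $t\ge0$,
\[
\sup_{w\in\C}\Prob\Big(|\pi_j(x)-w|\le
e^{-t}\big(\textstyle\sum_k|b_k(x)|^2\big)^{1/2}\Big)\le Ce^{-c\min(\sqrt t,D)}.
\]
\end{lemma}

\begin{lemma}\label{lem:char}
Fix $R$ and $B$. If $\lambda_1$ is large enough, $\zeta\in[-R,R]^m$,
$\theta\in\R^n$ and $|\theta|\le\lambda_1^B$, then
\[
S(\theta):=\sum_k(\theta\cdot y_k)^2\,\mathbf 1_{\{|\theta\cdot y_k|\le t_0\}}
\ge c\min(|\theta|^2,\lambda_1^{1/4}).
\]
\end{lemma}

By \eqref{eq:law}, the characteristic function of $(H_j,\nabla H_j)(\zeta)$ has
modulus at most $e^{-S(\theta)/4}$.

\paragraph{Windows.} Let $\Sph$ be the sphere of radius $\sqrt D$ in $\R^n$,
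with surface measure $du$. The map $x\mapsto\sqrt{Dx}$ sends $\Delta$ onto its
positive part $\Sph_+$. Normalised area on $\Sph_+$ corresponds to the Dirichlet
law
\[
\nu(dx)=\pi^{-n/2}\Gamma(n/2)(x_1\cdots x_n)^{-1/2}dx_1\cdots dx_m .
\]
With $\psi(z)=\max(1-|z|,0)$, put $X_u=\sum_{x\in Z}\psi(\sqrt{Dx}-u)$ for
$u\in\Sph$. Then
\begin{equation}\label{eq:N}
N=v_D^{-1}\int_{\Sph}X_u\,du,\qquad
v_D:=\int_\Sph\psi(u'-u)\,du\longrightarrow v_\infty:=\int_{\R^m}\psi ,
\end{equation}
where $v_D$ does not depend on $u'\in\Sph$.

Only points $u$ within distance $1$ of some $\sqrt{Dx}$ contribute. To such a
$u$ we attach the centre
\begin{equation}\label{eq:centre}
p=(1-n/D)x+(1/D,\dots,1/D),
\end{equation}
so that $|\sqrt{Dp}-u|\le C$. The point $\sqrt{D\bar x(\zeta)}$ is the radial
projection of
$\big((\lambda_i+\sqrt{\lambda_i}\zeta_i)^{1/2}_{i\le m},\sqrt{\lambda_n}\big)$
onto $\Sph$. Since $\lambda_n\ge D/n$, this projection is uniformly bi-Lipschitz
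at bounded distance from $\sqrt{Dp}$. It follows that, for a fixed $R$, the
weight $\zeta\mapsto\psi(\sqrt{D\bar x(\zeta)}-u)$ on
$\{\zeta_i>-\sqrt{\lambda_i}\text{ for all }i\}$ is uniformly
$\frac12$-H\"older and is supported in $\|\zeta\|\le R-1$. We also have
\begin{equation}\label{eq:geom}
|\sqrt k-\sqrt{Dp}|\le C|s|,\qquad
c\lambda_1\le(1+\operatorname{dist}(u,\mathcal V))^2\le C\lambda_1,
\end{equation}
where $\mathcal V$ is the set of the $n$ vertices of $\Sph_+$.

\section{Results}\label{sec:results}

We first show that a window contains few equilibria, and that they persist under
small changes of the payoffs. We then treat payoffs with finite variance, and
finally the effect of the third and fourth moments.

\subsection{Equilibria in a single window}

\begin{proposition}\label{prop:mom}
Fix $R,q\ge1$. For every centre, the number $N_R$ of isolated real zeros of $G$
in $[-R,R]^m$ satisfies $\E N_R^q\le C$. In particular $\E X_u^q\le C$ for all
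$u$. Moreover, the game has finitely many internal equilibria with probability
at least $1-Ce^{-cD}$.
\end{proposition}

\begin{proof}
For discrete payoffs $\log|G_j(\zeta)|$ need not be integrable. We therefore
compare the zeros of $G$ with the solutions of $G=\epsilon\gamma$, where
$\epsilon=\exp(-D^{m+2})$ and $\gamma$ is uniform on $\D_1$ and independent of
the payoffs.

\emph{Step 1: a resultant is not too small.} Let
$\mathcal R_j=\Res(F_1,\dots,F_j,x_{j+1},\dots,x_m,\ell)$, so that
$|\mathcal R_0|=1$. Condition on $\pi_n,\pi_1,\dots,\pi_{j-1}$ and suppose that
$\mathcal R_{j-1}\ne0$. By (T3),
\[
|\mathcal R_j|=|\mathcal R_{j-1}|^D\prod_y|F_j(y)|,
\]
where $y$ runs over the $D^{j-1}$ common zeros of
$F_1,\dots,F_{j-1},x_{j+1},\dots,x_m,\ell$, normalised to have $j$th coordinate
$1$. As $\ell(y)=0$, two coordinates of $y$ have modulus at least $\|y\|/m$.
Also $\sum_k|b_k(y)|^2\ge1$. Lemma~\ref{lem:small} shows that
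$|F_j(y)|\ge e^{-D^2}$ for all these $y$, except with probability $Ce^{-cD}$. By
induction and Chebyshev's inequality, the event
\[
\mathcal E=\big\{|\mathcal R_m|\ge e^{-mD^{m+1}},\ \max|\alpha_k^j|\le e^D\big\}
\]
has probability at least $1-Ce^{-cD}$. On $\mathcal E$ the $F_j$ have finitely
many common projective zeros, which proves the last assertion.

\emph{Step 2: comparison on $\mathcal E$.} By (T3), for each $i\le n$ the
polynomial $T_i(t)=\Res(F_1,\dots,F_m,t\ell-x_i)$ has degree $D^m$ and leading
coefficient $\mathcal R_m$. Suppose that $\zeta\in\D_{R+1}$ and
$\|G(\zeta)\|<\epsilon$, and put $z=\bar x(\zeta)=p+O(D^{-1/2})$. Then
$|F_j(z)|\le\epsilon e^{CD}$. The forms $F_j-F_j(z)\ell^D$ and $z_i\ell-x_i$ all
vanish at $z$, so their resultant is zero. Since $\|F_j\|_1\le e^{CD}$, the
upper bound in (T3) and Cauchy's estimate give
$|T_i(z_i)|\le\epsilon\exp(CD^{m+1})$. Hence $z_i$ lies within $e^{-D}$ of a
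root of $T_i$.

On a connected set of such $\zeta$, each $z_i$ therefore varies by at most
$2D^me^{-D}$. Now $\zeta_i=\sqrt{\lambda_i}\,(z_ip_n/(z_np_i)-1)$, with
$\sqrt{\lambda_i}/p_i\le D$ and $|z_n|\ge1/(2n)$. So every component of
$\{\zeta\in\D_{R+1}:\|G\|<\epsilon\}$ has diameter less than $\frac12$. A
component that meets $[-R,R]^m$ is thus relatively compact in $\D_{R+1}$, and
$G$ maps it properly to $\D_\epsilon$. By Sard's theorem and (T4), almost surely
on $\mathcal E$,
\begin{equation}\label{eq:compare}
N_R\le\#\{\zeta\in\D_{R+1}:\tilde G(\zeta)=0\},\qquad\tilde G=G-\epsilon\gamma .
\end{equation}

\emph{Step 3: logarithmic moments on a shell.} From now on we do not restrict to
$\mathcal E$. One of the intervals $[R+1,R+2]$ and $[R+4,R+5]$ is at distance at
least $1$ from $\sqrt{\lambda_1}$. Call it $I$. If $\|\zeta\|\in I$, then
$|\zeta_i+\sqrt{\lambda_i}|\ge1$ for some $i\le m$, so $|x_i(\zeta)|\ge1/D$.
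Also $x_n(\zeta)\ge1/n$ and $\|x(\zeta)\|\le2$. Thus Lemma~\ref{lem:small}
applies to $x(\zeta)$.

Let $\mathcal F_j$ be generated by $H_n,H_1,\dots,H_j$ and
$\gamma_1,\dots,\gamma_j$. Using either the randomness of $H_j$, together with
Lemma~\ref{lem:basis}(3), or that of $\gamma_j$, we get
\[
\Prob\big(|\tilde G_j(\zeta)|\le e^{-t}\mid\mathcal F_{j-1}\big)\le
\min\big(Ce^{-c\min(\sqrt t,D)},\ \epsilon^{-2}e^{-2t}\big).
\]
Integrate against $t^{q-1}dt$, using the first bound for $t\le2D^{m+2}$ and the
second afterwards. Bounding the positive part of the logarithm by
\eqref{eq:sup}, we obtain
\begin{equation}\label{eq:logmom}
\E\big[\,|\log|\tilde G_j(\zeta)||^q\mid\mathcal F_{j-1}\big]\le CW^q
\quad(\|\zeta\|\in I),\qquad W=1+\log^+\sup_{\D_{R+5}}|H_n| .
\end{equation}
The variable $W$ is $\mathcal F_0$-measurable, and all its moments are bounded
by \eqref{eq:sup}.

\emph{Step 4: one equation at a time.} Take equally spaced radii
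$R_0>\dots>R_m$ spanning $I$. Take smooth cut-offs $\chi_j\ge0$, compactly
supported in $\D_{R_{j-1}}$ and equal to $1$ on $\D_{R_j}$. By Sard's theorem,
$V_j=\{\tilde G_1=\dots=\tilde G_j=0\}$ is almost surely empty or a complex
manifold of dimension $m-j$. Here $V_0=\C^m$. Let $M_j$ be the
$2(m-j)$-dimensional volume of $V_j\cap\D_{R_j}$. Apply (T5) on $V_{j-1}$ with
$\Phi=\chi_j\omega^{m-j}$, where $\omega$ is the Euclidean K\"ahler form. Since
$\partial\bar\partial\chi_j=0$ on $\D_{R_j}$,
\[
M_j\le C\int_{V_{j-1}\cap(\D_{R_{j-1}}\setminus\D_{R_j})}
|\log|\tilde G_j||\,d\mathrm{vol}.
\]
The manifold $V_{j-1}$ is determined by $\mathcal F_{j-1}$. So Minkowski's
inequality and \eqref{eq:logmom} give
$\E[M_j^q\mid\mathcal F_{j-1}]\le CW^qM_{j-1}^q$. Hence
$\E M_m^q\le C\,\E W^{mq}\le C$. By \eqref{eq:compare} and (T1),
\[
\E N_R^q\le\E M_m^q+(2D)^{mq}\,\Prob(\mathcal E^c)\le C.\qedhere
\]
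\end{proof}

\begin{proposition}\label{prop:stab}
Let $u$, its centre $p$ and $R$ be as in Section~\ref{sec:local}, and fix $B$
and $C_0$. Suppose that two arrays on one probability space have local fields
$G,\hat G$ with $\E\|G-\hat G\|^2_{C^1(\D_R)}\le C_0\delta^5$, where
$\lambda_1^{-B}\le\delta\le1$. Then their window counts satisfy
$\|X_u-\hat X_u\|_{L^2}\le C\delta^{1/(8m)}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:mom} we may assume that $\delta$ is small, and hence
that $\lambda_1$ is large. Let $\zeta\in[-R,R]^m$, let $v\in\R^m$ be a unit
vector and let $h\ge\delta$. Given $H_n$, the components of $G$ are independent.
So Lemma~\ref{lem:char} and (T2) give
\begin{equation}\label{eq:ball}
\Prob(|G(\zeta)|\le h)\le Ch^m,\qquad
\Prob(|G(\zeta)|\le h,\ |\partial_vG(\zeta)|\le h)\le Ch^{2m}.
\end{equation}
Put $M=\delta^{-1/(4m)}$ and consider the following conditions on $[-R,R]^m$:
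\begin{enumerate}[(a)]
\item $\|G\|_{C^2}\le M$ and $\|G-\hat G\|_{C^1}\le\delta^2$;
\item wherever $|G|\le\delta$, we have $|\partial_vG|>\delta$ for all unit $v$;
\item $|G|>\delta$ on the hyperplanes $\zeta_i=-\sqrt{\lambda_i}$.
\end{enumerate}
By \eqref{eq:sup} and Markov's inequality, (a) fails with probability at most
$C\delta^{1/(2m)}$. If (a) holds and (b) fails, then $|G|$ and $|\partial_vG|$
are at most $CM\delta$ at a point of a fixed $\delta$-net of pairs $(\zeta,v)$.
By \eqref{eq:ball} this has probability at most
$C\delta^{1-2m}(M\delta)^{2m}=C\delta^{1/2}$. In the same way, (a) holds and (c)
fails with probability at most $C\delta^{1-m}(M\delta)^m=C\delta^{3/4}$.

Suppose that (a)--(c) hold. For $0\le t\le1$, all zeros of $G+t(\hat G-G)$ in
the cube are non-degenerate and avoid the hyperplanes in (c). By the implicit
function theorem they move along disjoint paths with speed at most $C\delta$.
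These paths match every zero contributing to $X_u$ or $\hat X_u$ with a zero of
the other field. H\"older continuity of the weight gives
$|X_u-\hat X_u|\le C\delta^{1/2}N_R$. On the exceptional event we use the
Cauchy--Schwarz inequality and Proposition~\ref{prop:mom} with $q=4$.
\end{proof}

\subsection{Games with payoffs of finite variance}

\begin{theorem}\label{thm:univ}
Fix $n\ge2$. Let the payoffs be independent, identically distributed and
non-constant, with finite variance. Put $\mu_d=((d-1)/2)^{(n-1)/2}$.
\begin{enumerate}[1)]
\item $E(n,d)/\mu_d\to1$ as $d\to\infty$, and $c\mu_d\le E(n,d)\le C\mu_d$ for
all $d\ge2$.
\item There is $\varsigma_n\in(0,\infty)$, depending only on $n$, such that
$\Var N/\mu_d\to\varsigma_n^2$ and $(N-\E N)/\sqrt{\mu_d}$ converges in law to
$\mathcal N(0,\varsigma_n^2)$.
\item For every continuous $h$ on $\overline\Delta$,
$\mu_d^{-1}\sum_{x\in Z}h(x)\to\int h\,d\nu$ in $L^2$.
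\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The local limit.} Fix $p\in\Delta$, which is a centre for large $D$. By
Lemma~\ref{lem:basis}, for real $\zeta,\zeta'$ we have
$\max_k|a_k(\zeta)|\to0$ and
\[
\sum_ka_k(\zeta)a_k(\zeta')\to
e^{-(|\zeta|^2+|\zeta'|^2)/2}\int\phi_\Sigma(s)^2e^{s\cdot(\zeta+\zeta')}ds .
\]
The $H_j$ are tight as entire functions, by \eqref{eq:sup} and Montel's theorem.
By Lindeberg's theorem they converge in law to independent Gaussian fields,
whose correlation on $\R^m$ is
$\exp(-\frac14(\zeta-\zeta')^T\Sigma(\zeta-\zeta'))$.

Moreover, $\sqrt{D\bar x(\zeta)}-\sqrt{Dp}$ converges locally uniformly to half
the orthogonal projection of $(\zeta,0)$ on $\sqrt p^{\,\perp}\cong\R^m$. Call
this limit $z$. Then $|z|^2=\frac14\zeta^T\Sigma\zeta$. After a constant linear
change of the equations, the limiting zero set in the coordinate $z$ is that of
a field $U:\R^m\to\R^m$ with independent centred Gaussian components of
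covariance $e^{-|z-z'|^2}$. By (T6), its zeros are non-degenerate and have
intensity $\varrho=2^{m/2}\pi^{-n/2}\Gamma(n/2)$.

Let $X_z^\infty=\sum_{U(z')=0}\psi(z'-z)$. Non-degenerate zeros are stable under
$C^1$ convergence. So if $u=\sqrt{Dp}$ and $u'-u\to z$, then
\begin{equation}\label{eq:loclim}
(X_u,X_{u'})\to(X_0^\infty,X_z^\infty)
\end{equation}
in law. By Proposition~\ref{prop:mom}, all joint moments converge as well.

\emph{The mean.} The points outside $\Sph_+$ that contribute to \eqref{eq:N}
have area $O(D^{(m-1)/2})$. Since $\E X_0^\infty=\varrho v_\infty$, dominated
convergence gives $\E N\sim\varrho\,|\Sph_+|=(D/2)^{m/2}$.

For the two-sided bound it remains to see that $0<E(n,d)<\infty$ for each $d$.
Finiteness follows from (T1). Take $a\ne b$ in the support of $\xi$. The game
with $\alpha_k^j=b$ if $k_j=D$ and $\alpha_k^j=a$ otherwise has
$\pi_j=a+(b-a)x_j^D$ on $\Delta$. Its equilibrium at the barycentre is
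non-degenerate, so it persists on a set of payoffs of positive probability.

\emph{Decay of correlations.} Let
$\Sph'=\{u\in\Sph:\operatorname{dist}(u,\mathcal V)\ge D^{1/6}\}$. The rest of
$\Sph$ contributes $O(D^{m/6})=o(D^{m/4})$ to \eqref{eq:N} in $L^2$, and may be
discarded. For $r\ge1$, let $X_u^r$ be the conditional expectation of $X_u$
given the payoffs with $|\sqrt k-u|\le r$. We claim that
\begin{equation}\label{eq:approx}
\|X_u-X_u^r\|_{L^2}\le Cr^{-2m}\qquad(u\in\Sph').
\end{equation}
We may assume $r\le2\sqrt D$. Resample all the other payoffs. By \eqref{eq:sup}
and \eqref{eq:geom}, the new field satisfies
$\E\|G-\hat G\|_{C^1}^2\le Ce^{-cr}$, and $\lambda_1\ge cD^{1/3}$. So
Proposition~\ref{prop:stab} applies with $\delta=r^{-16m^2}$, and Jensen's
inequality gives \eqref{eq:approx}.

Functions of disjoint sets of payoffs are independent. Applying
\eqref{eq:approx} with the radii $r$ and $|u-u'|/3$, we obtain on $\Sph'$
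\begin{align}
|\Cov(X_u,X_{u'})|&\le C(1+|u-u'|)^{-2m},\label{eq:cov}\\
|\Cov(X_u-X_u^r,X_{u'}-X_{u'}^r)|&\le C(r+|u-u'|)^{-2m}.\label{eq:cov2}
\end{align}
By \eqref{eq:loclim}, \eqref{eq:cov} and dominated convergence,
\[
\frac{\Var N}{\mu_d}\to\varsigma_n^2:=
\frac1{\varrho v_\infty^2}\int_{\R^m}\Cov(X_0^\infty,X_z^\infty)\,dz,
\]
and the integral converges absolutely. Part 3) follows in the same way. Indeed,
$\sum_{x\in Z}h(x)=v_D^{-1}\int h(u_1^2/D,\dots,u_n^2/D)X_u\,du+o(1)N$, and the
first term on the right has mean $\mu_d(\int h\,d\nu+o(1))$ and variance
$O(\mu_d)$.

\emph{Positivity of $\varsigma_n$.} Gaussian regression gives
$U(z)=e^{-|z|^2}(U(0)+U'(0)z)$ plus a term independent of $(U(0),U'(0))$. Now
condition on $U(0)=0$ and weight the law by $|\det U'(0)|$. The mean of
$|U'(0)z|^2$ changes from $2m|z|^2$ to $2(m+1)|z|^2$. This is because the
determinant is the length of one column times an independent factor, and a chi
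variable with $m$ degrees of freedom has $\E\chi^3/\E\chi=m+1$. Thus the mean of
$|U(z)|^2-m$ becomes $(2|z|^2-m)e^{-2|z|^2}$, whose integral is
$J=-\frac m2(\pi/2)^{m/2}\ne0$.

Let $Y_L$ and $Y_L'$ be the integrals of $X_z^\infty$ and $|U(z)|^2$ over
$[0,L]^m$. By (T6), $\Cov(Y_L,Y_L')\sim\varrho v_\infty JL^m$ as $L\to\infty$.
Also $\Var Y_L'=O(L^m)$ and $L^{-m}\Var Y_L\to\varrho v_\infty^2\varsigma_n^2$.
The Cauchy--Schwarz inequality forces $\varsigma_n>0$.

\emph{Normality.} Partition $\Sph$ into the $O(D^{m/2})$ Voronoi cells of a
maximal $1$-separated set. For fixed $r$, this writes $\int_{\Sph'}X_u^r\,du$ as
a sum of variables with bounded moments and a dependency graph of bounded
degree. Each cumulant of the sum is therefore $O(D^{m/2})$. After centring and
dividing by $D^{m/4}$, all its subsequential limits are centred normal laws. By
\eqref{eq:cov2}, replacing $X_u^r$ by $X_u$ changes this normalised variable by
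$O(r^{-m/2})$ in $L^2$. Letting $r\to\infty$ completes the proof.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:univ}, the probability that there are
at least $(d-1)^{n-1}$ isolated internal equilibria decays faster than any power
of $d$.
\end{corollary}

\begin{proof}
By \eqref{eq:N} and Proposition~\ref{prop:mom}, $\E N^q\le C_qD^{mq/2}$ for
every $q$. Apply Markov's inequality.
\end{proof}

\subsection{The effect of skewness and kurtosis}

Let $\rho_0(\zeta)$ be the intensity of the real zeros of $G$ for Gaussian
payoffs. To compare a general law with this case, we use the \emph{smoothed
array}
\begin{equation}\label{eq:smooth}
\hat\alpha_k^j=(1-\sigma_k^2)^{1/2}\alpha_k^j+\sigma_kg_k^j,\qquad
\sigma_k=(1+D-\max_ik_i)^{-B_0},\qquad B_0=20m^2,
\end{equation}
where the $g_k^j$ are independent standard Gaussians. Let $\hat\rho(\zeta)$ be
the corresponding intensity. At any centre,
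$\min(k_1,k_n)\le D-\max_ik_i\le D-k_n$. The left side is at least $\lambda_1/2$
if $|s|\le c\sqrt{\lambda_1}$, and the right side is at most $C\lambda_1$ if
$\|s\|\le A$. Hence
\begin{equation}\label{eq:sigma}
\Lambda^{-1}\sum_k\sigma_k^2e^{-2|s|}\le C\lambda_1^{-2B_0},\qquad
\sigma_k\ge c\lambda_1^{-B_0}\quad(\|s\|\le A).
\end{equation}
The first bound will show that the noise hardly changes the number of
equilibria. The second permits an Edgeworth expansion, which is carried out in
Appendix~\ref{app:edge} and gives the following.

\begin{lemma}\label{lem:edge}
For every centre,
\begin{equation}\label{eq:rho0}
\rho_0(0)=\pi^{-n/2}\Gamma(n/2)\,2^{-m/2}\sqrt{p_n}\,\big(1+O(\lambda_m^{-1})\big).
\end{equation}
Suppose that $\E|\xi|^{n+3}<\infty$, fix $R$, and put
\begin{equation}\label{eq:K}
K_n=\frac{\Gamma(n/2)}{\pi^{\,n-1/2}}
\left[\frac{(n-1)(n-2)}{36}\Big(\frac{\sqrt2}{3}\Big)^{n-1}\kappa_3^2
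-\frac{(n-1)^2}{2^{\,n+4}}\,\kappa_4\right].
\end{equation}
If $\lambda_1$ exceeds a suitable constant, then
\begin{enumerate}[1)]
\item $\hat\rho(\zeta)-\rho_0(\zeta)=O(\Lambda^{-1})$ on $[-R,R]^m$;
\item $\Lambda(\hat\rho(0)-\rho_0(0))=K_n/n+O(\lambda_m^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:log}
Fix $n\ge2$. Let the payoffs be independent, identically distributed and
non-constant, with a finite absolute moment of order $n+3$. Then, with $K_n$ as
in \eqref{eq:K},
\[
E(n,d)=E_0(n,d)+K_n(\log d)^{n-1}+O\big((\log d)^{n-2}\big).
\]
\end{theorem}

\begin{proof}
Let $\hat N$ count the equilibria of the smoothed array. By \eqref{eq:sup} and
\eqref{eq:sigma}, $\E\|G-\hat G\|^2_{C^1}\le C\lambda_1^{-2B_0}$ at every
centre. Proposition~\ref{prop:stab} with $\delta=\lambda_1^{-8m^2}$, together
with \eqref{eq:geom}, gives
\[
\E|X_u-\hat X_u|\le C\lambda_1^{-m}\le C(1+\operatorname{dist}(u,\mathcal V))^{-2m}.
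\]
Integrating over $\Sph$, we find $\E N=\E\hat N+O(1)$.

It remains to integrate the difference of the two intensities. By symmetry it is
enough to treat the part of $\Delta$ where $x_n$ is the largest coordinate, and
to multiply by $n$. There we use the coordinates $t_i=\log(x_i/x_n)\le0$. At any
centre,
\begin{equation}\label{eq:jac}
d\zeta=\Lambda\prod_{i\le m}\frac{x_i/x_n}{p_i/p_n}\;dt .
\end{equation}
The points excluded by the condition on $\lambda_1$ in Lemma~\ref{lem:edge} lie
at bounded distance from $\mathcal V$. They contribute $O(1)$ to both means by
Proposition~\ref{prop:mom}, and the centres among them have bounded $t$-volume.

Consider first the points $x$ that are centres, and take $p=x$. In the
coordinates $t$ they form a set between the cubes $[-\log(D/n),0]^m$ and
$[-\log D,0]^m$. By Lemma~\ref{lem:edge}(2), the difference of intensities with
respect to $dt$ is
\[
K_n/n+O\Big(\sum_{i\le m}(De^{t_i})^{-1/4}\Big).
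\]
Its integral is $(K_n/n)\log^mD+O(\log^{m-1}D)$.

At any other point, some $t_i$ is less than $-\log(D/n)$. We use the centre
\eqref{eq:centre}, for which $\zeta$ is bounded. By Lemma~\ref{lem:edge}(1) and
\eqref{eq:jac}, the difference of intensities is
$O(\prod_{i\le m}\min(1,De^{t_i}))$. Its integral over this region is
$O(\log^{m-1}D)$. Finally, $\log D=\log d+O(1/d)$.
\end{proof}

\begin{corollary}\label{cor:two}
Under the assumptions of Theorem~\ref{thm:log},
\begin{align*}
E(2,d)&=\sqrt{\frac{d-1}{2}}-\frac{\kappa_4}{64\pi^{3/2}}\log d+O(1),\\
E(n,d)&=\Big(\frac{d-1}{2}\Big)^{(n-1)/2}+O\big(d^{(n-2)/2}\big)\qquad(n\ge3).
\end{align*}
\end{corollary}

\begin{proof}
We have $dt=dx/(x_1\cdots x_n)$ and
$\Lambda\sqrt{p_n}=D^{m/2}\sqrt{p_1\cdots p_n}$. So by \eqref{eq:rho0} and
\eqref{eq:jac}, the Gaussian intensity on the set of centres is
\[
(D/2)^{m/2}\Big(1+O\Big(\sum_i(Dx_i)^{-1}\Big)\Big)\nu(dx).
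\]
The error integrates to $O(D^{(m-1)/2})$. The remaining strip has $\nu$-measure
$O(D^{-1/2})$, and by Proposition~\ref{prop:mom} it contains $O(D^{(m-1)/2})$
equilibria on average. Thus $E_0(n,d)=(D/2)^{m/2}+O(D^{(m-1)/2})$, and
Theorem~\ref{thm:log} gives both formulas.
\end{proof}

\section{Discussion}\label{sec:disc}

For evolutionary game theory, these results say that Gaussian payoffs are an
accurate proxy in large groups. With finite variance, the mean, the fluctuations
and the location of the equilibria are asymptotically those of the Gaussian
game. With $n+3$ moments, the law affects the mean only at order $\log^{n-1}d$.
At that order, skewness of either sign raises the mean when $n\ge3$, and
positive excess kurtosis lowers it. For example, fair win--lose payoffs have
$\kappa_3=0$ and $\kappa_4=-2$, so $E(n,d)-E_0(n,d)\to+\infty$ for every $n$.
The simulations in \cite{DH23}, in which the payoff differences are sampled
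directly, suggested a bounded second term for $n=2$. In
Corollary~\ref{cor:two} that term is unbounded whenever $\kappa_4\ne0$, but its
coefficient is below $0.003|\kappa_4|$, so it would be hard to see numerically.

In random polynomial theory, the closest results concern either Gaussian systems
or a single non-Gaussian equation. A central limit theorem for Gaussian
Kostlan--Shub--Smale systems, which describe asymmetric games \cite{DH23}, is
proved in \cite{AADL21}. For one equation, controlling zeros through the
logarithm of the function, with lacunary subsequences supplying
anti-concentration, is the method of Tao and Vu \cite{TV15}. Functional limit
theorems were used for local universality in \cite{IKM16}, and for the mean
nodal volume in \cite{KSW21}. The combination of the Kac--Rice formula with an
Edgeworth expansion follows Angst and Poly \cite{AP15}. For Weyl polynomials in
one variable, Aguirre, Nguyen and Wang \cite{ANW25} found a logarithmic
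correction governed by the third and fourth moments. This is the nearest
precedent for Theorem~\ref{thm:log}. A central limit theorem for that model is
proved in \cite{AN26}.

Iterating the Poincar\'e--Lelong formula is standard for complex zeros of random
systems, see for instance \cite{Bay15}. Resultants were used for their global
equidistribution, including discrete coefficients, in \cite{DGS12,BC23}.
Proposition~\ref{prop:mom} combines these two ideas on the scale of the spacing
between real zeros, uniformly up to the boundary of the simplex. That uniformity
is needed in Theorem~\ref{thm:log}, because the logarithmic term accumulates
near the vertices.

Our constants are not uniform in $n$ or in the payoff law. We have not treated
infinite variance or the dynamical stability of the equilibria, and we do not
know whether four moments suffice for the leading correction in
Theorem~\ref{thm:log}.

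\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basis}}

Let $\Po(\lambda,l)=e^{-\lambda}\lambda^l/l!$, equal to $0$ for $l<0$. Let
$\lambda\ge1$ and, in one dimension, $s=(l-\lambda)/\sqrt\lambda$. For fixed $L$,
\[
\Po(\lambda,l)e^{\pm Ls}\le C\Po(\lambda e^{\pm L/\sqrt\lambda},l)\le C\lambda^{-1/2}.
\]
Use this bound when $|s|>\lambda^{1/6}$ or $\lambda$ is bounded, and Stirling's
formula otherwise. For every fixed $L$ we get
\[
\sqrt\lambda\Po(\lambda,l)=\frac{e^{-s^2/2}}{\sqrt{2\pi}}
\Big(1+\frac{s^3-3s}{6\sqrt\lambda}\Big)+O(\lambda^{-1}e^{-L|s|}).
\]
The left side is also bounded below when $l\ge0$ and $s$ is bounded. Now
$b_k(p)=\prod_{i\le n}\Po(\lambda_i,k_i)/\Po(D,D)$. The $n$th standardised
variable is $s_n=-\sum_{i\le m}s_i\sqrt{p_i/p_n}$, and
$|s|^2+s_n^2=s^T\Sigma^{-1}s$. Multiplying the expansions proves 1), even with
$e^{-L|s|}$ in the error. It also shows that $\Lambda b_k(p)\ge c$ when $k\ge0$
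and $s$ is bounded.

Write $a_k=\Lambda^{1/2}b_k(p)\prod_{i\le m}e_{k_i}(\zeta_i)$, where
$e_l(z)=(1+z/\sqrt\lambda)^le^{-\sqrt\lambda z}$ and $\lambda=\lambda_i$ in the
$i$th factor. For bounded $z$,
\[
|e_l(z)|\le\exp\big(s\operatorname{Re}z+l|z|^2/(2\lambda)\big)\le e^{C(1+|s|)}.
\]
Taking $L$ large and using Cauchy's estimate gives 2).

For 3), let $\lambda_0=\max(16,4R^2)$ and $A=\sqrt{\lambda_0}$. Consider the
two-column matrix with rows $\lambda^{-1/4}(e_l(z),e_l'(z))$, where $l\ge0$,
$|s|\le A$ and $|z|\le R$. We claim that its least singular value is at least
$c$. If $\lambda\ge\lambda_0$, then $|e_l|\ge c$ for $|s|\le1$, and
$e_l'/e_l=(s-z)/(1+z/\sqrt\lambda)$. The claim follows, because the mean square
of an affine function over a grid of mesh at most $\frac14$ in $[-1,1]$ controls
its coefficients. If $\lambda\le\lambda_0$, the rows $l=0,1$ are present and
bounded, and $e_0e_1'-e_0'e_1=\lambda^{-1/2}e^{-2\sqrt\lambda z}$ is bounded
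away from zero. This proves the claim.

The Kronecker product of these $m$ matrices also has least singular value at
least $c$. The vectors $(a_k)$ and $(\partial_ia_k)$, restricted to
$\|s\|\le A$, are $n$ distinct columns of it, with row $k$ multiplied by
$\Lambda b_k(p)\ge c$. This proves 3).\qed

\subsection{Proof of Lemma~\ref{lem:small}}

Let $c_k=b_k(x)/(\sum_{k'}|b_{k'}(x)|^2)^{1/2}$, and let $k$ now denote an index
at which $|c_k|$ is largest. We may assume that $t$ is large. Suppose first that
$|c_k|\le e^{-t/2}$. Either the real or the imaginary parts of the weights have
sum of squares at least $\frac12$, and (T2) with \eqref{eq:law} bounds the
probability by $Ce^{-t/2}$. So assume $|c_k|>e^{-t/2}$.

Choose $i$ with $k_i\ge D/n$, and $i'\ne i$ with $|x_{i'}|\ge\|x\|/(2D)$. For
$0\le l\le k_i$, let $A_l$ be the modulus of the weight obtained by moving $l$
units from $k_i$ to $k_{i'}$. The ratios
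\[
r_l=\frac{A_{l+1}}{A_l}=\frac{k_i-l}{k_{i'}+l+1}\,\Big|\frac{x_{i'}}{x_i}\Big|
\qquad(0\le l<k_i)
\]
decrease, and satisfy $r_0\le1$, $r_l\ge r_{l-1}/4$, and $r_l\le\frac12$ for
$l\ge k_i/2$. Also $r_0\ge1/(2n)$. This is immediate if $k_{i'}=0$. Otherwise
maximality gives $r_{-1}\ge1$, so $r_0\ge\frac14$.

Put $\beta=\min(1/(2n),\tau^{3/2}/8)$ and $l_0=0$. Let $l_h$ be the least $l$
with $A_l\le\beta A_{l_{h-1}}$. The gaps are bounded in the second half of the
range, so $l_h$ exists for all $h\le cD$. We have $r_{l_h-1}\ge\beta4^{-h}$ by
induction. Indeed, if $l_h\ge l_{h-1}+2$, then minimality gives
$r_{l_h-2}>\beta$. If $l_h=l_{h-1}+1$, we use the bound for $h-1$, or
$r_0\ge\beta$ when $h=1$. It follows that
$A_{l_h}\ge\beta^24^{-h}A_{l_{h-1}}$, and so $A_{l_J}\ge e^{-CJ^2}A_0$. For
$J=\lfloor c\min(\sqrt t,D)\rfloor$ with $c$ small, we get
$\tau A_{l_J}/4\ge e^{-t}$.

Condition on all payoffs except those at $l_1,\dots,l_J$. Write each of these as
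its quantile function at an independent uniform variable $U_h$, and condition
also on $\min(U_h,1-U_h)$. Call $h$ good if this minimum lies in $[\tau,2\tau]$,
which has probability $2\tau$. Condition further on the payoffs that are not
good. Each good payoff is then uniform on two values, at a distance between
$\tau$ and $2\tau^{-1/2}$. Two choices of the good payoffs that first differ at
$h$ give sums at distance at least
\[
\Big(\tau-2\tau^{-1/2}\frac{\beta}{1-\beta}\Big)A_{l_h}\ge\tfrac23\tau A_{l_J}>2e^{-t}.
\]
So at most one choice lands in a given disc of radius $e^{-t}$. The probability
is thus at most $\E\,2^{-\#\text{good}}=(1-\tau)^J$.\qed

\subsection{Proof of Lemma~\ref{lem:char}}

Put $f_k=\theta\cdot y_k$ and $\lambda=\lambda_1$. If $|f_k|\le t_0$ whenever
$\|s\|\le A$, then Lemma~\ref{lem:basis}(3) gives $S(\theta)\ge c|\theta|^2$.
Otherwise start from an index with $\|s\|\le A$ and $|f_k|>t_0$. Make
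$\lfloor\lambda^{3/4}\rfloor$ steps, each transferring one unit between $k_1$
and $k_n$, always in the same direction. Along this line
$f_k=b_k(p)e_{k_1}(\zeta_1)L(k_1)$ for a real affine function $L$. We choose the
direction in which $|L|$ does not decrease.

Throughout the walk, $k_1/\lambda_1$ and $k_n/\lambda_n$ are
$1+O(\lambda^{-1/4})$. So each step multiplies $|f_k|$ by at least
$1-C\lambda^{-1/4}$. At the end $|s|\ge\lambda^{1/4}/2$, and
Lemma~\ref{lem:basis}(2) gives $|f_k|\le C\lambda^Be^{-\lambda^{1/4}/2}<t_0/2$.
Hence the last index with $|f_k|>t_0$ is followed by at least $c\lambda^{1/4}$
indices with $t_0/2\le|f_k|\le t_0$. Therefore
$S(\theta)\ge c\lambda^{1/4}$.\qed

\subsection{Proof of Lemma~\ref{lem:edge}}\label{app:edge}

\paragraph{The Gaussian intensity.} We have $y_k(0)=\Lambda^{1/2}b_k(p)(1,s)$.
So the matrix in (T6) is the covariance of $s$ under weights proportional to
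$b_k(p)^2$. Insert Lemma~\ref{lem:basis}(1) and replace sums by integrals. The
midpoint rule has error $O(\lambda_m^{-1})$. Since $P$ is odd, the mean of $s$
is $O(\lambda_m^{-1/2})$ and its covariance is $\Sigma/2+O(\lambda_m^{-1})$.
This proves \eqref{eq:rho0}.

\paragraph{The Edgeworth expansion.} Fix $\zeta\in[-R,R]^m$ and put
$\eta=\Lambda^{-1/2}$. Then $\lambda_1^{-m/4}\le\eta\le\lambda_1^{-1/4}$, and
$\sum_k|y_k|^q\le C\eta^{q-2}$ for $q\ge2$. Let $f$ be the density of
$\sum_k\hat\alpha_k^jy_k\in\R^n$ and $\Phi$ its characteristic function. Let
$f_0$ be the centred Gaussian density with the same covariance. By
Lemma~\ref{lem:basis}, this covariance lies between $cI$ and $CI$. The operators
$\mathcal A_q=\sum_k(y_k\cdot\nabla)^q$ have coefficients $O(\eta^{q-2})$. We
claim that
\begin{equation}\label{eq:edge}
f(y)=\Big(1-\frac{\kappa_3}{6}\mathcal A_3+\frac{\kappa_4}{24}\mathcal A_4
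+\frac{\kappa_3^2}{72}\mathcal A_3^2\Big)f_0(y)+O\big(\eta^3(1+|y|)^{-n-3}\big).
\end{equation}
By Fourier inversion it suffices to show that the difference of the Fourier
transforms, and its derivatives up to order $n+3$, are $O(\eta^3)$ in $L^1$.

For $|\theta|\le\eta^{-1/10}$, expand each $\log\varphi_k$ to fourth order:
\[
\log\Phi(\theta)=-\frac12\sum(\theta\cdot y_k)^2
+\frac{\kappa_3}{6}\sum(i\theta\cdot y_k)^3
+\frac{\kappa_4}{24}\sum(\theta\cdot y_k)^4+r(\theta).
\]
Here $r$ and its derivatives up to order $n+3$ are $O(\eta^3(1+|\theta|)^5)$. We
have used $n+3\ge5$, and the fact that smoothing changes the cumulants by
$O(\sigma_k^2)$, which is negligible by \eqref{eq:sigma}. Expanding the
exponential bounds the difference and its derivatives by
$C\eta^3(1+|\theta|)^Ce^{-c|\theta|^2}$.

For larger $\theta$, the transform of the main term in \eqref{eq:edge} is
negligible. By Leibniz's rule and $|\varphi_k'(t)|\le|t|$, each derivative of
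$\Phi$ of order at most $n+3$ is bounded by $C(1+|\theta|)^{n+3}$ times the
largest product of the $|\varphi_k(\theta\cdot y_k)|$ that omits at most $n+3$
factors. By \eqref{eq:law}, such a product is at most $Ce^{-S(\theta)/4}$. So by
Lemma~\ref{lem:char} the range $\eta^{-1/10}\le|\theta|\le\lambda_1^{2B_0}$
contributes $O(\eta^3)$. For $|\theta|>\lambda_1^{2B_0}$, we separate from
$\Phi$ the factor coming from the noise. By \eqref{eq:sigma} and
Lemma~\ref{lem:basis}(3), it is
\[
\exp\Big(-\frac12\sum\sigma_k^2(\theta\cdot y_k)^2\Big)\le
\exp(-c\lambda_1^{-2B_0}|\theta|^2)\le e^{-c|\theta|}.
\]
Differentiation costs only a fixed power of $1+|\theta|$, so this range also
contributes $O(\eta^3)$. This proves \eqref{eq:edge}.

\paragraph{The intensity of the smoothed array.} Write
$y=(w,v)\in\R\times\R^m$ and define
\[
\mathcal I(f_1,\dots,f_n)=\int\big|\det(v_j-v_n)_{j\le m}\big|
\prod_{j=1}^nf_j(w,v_j)\;dw\,dv_1\cdots dv_n .
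\]
Given the original payoffs, $\hat G$ is a Gaussian field. Applying (T6) and
averaging over those payoffs gives $\hat\rho=\mathcal I(f,\dots,f)$. Likewise
$\rho_0=\mathcal I(f_0,\dots,f_0)$. Up to sign, the determinant is that of the
rows $(1,v_j)$, $j\le n$. Hence $\mathcal I$ is symmetric and multilinear, and
\[
|\mathcal I(f_1,\dots,f_n)|\le C\prod_j\sup_y(1+|y|)^{n+3}|f_j(y)|.
\]
Insert \eqref{eq:edge}. The terms of order $\eta$ vanish, because
$\mathcal A_3f_0$ is odd. Omitting arguments equal to $f_0$, we obtain
\begin{equation}\label{eq:diff}
\hat\rho-\rho_0=\frac{n\kappa_4}{24}\mathcal I(\mathcal A_4f_0)
+\frac{n\kappa_3^2}{72}\Big[\mathcal I(\mathcal A_3^2f_0)
+m\,\mathcal I(\mathcal A_3f_0,\mathcal A_3f_0)\Big]+O(\eta^3).
\end{equation}
The right side is $O(\eta^2)$, which proves 1).

\paragraph{Computation of the constant.} Let $\zeta=0$ and
$\Lambda'=\Lambda\sqrt{p_n}$. The ratios of the terms in \eqref{eq:diff} to
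$\rho_0$ do not change if one invertible linear map $(w,v)\mapsto(hw,Lv)$ is
applied to all $y_k$. The points $z=\Sigma^{-1/2}s$ form a lattice with
$\Lambda'$ points per unit volume. By Lemma~\ref{lem:basis}(1), we may therefore
take the main term of $y_k$ to be
$\Lambda'^{-1/2}\pi^{-m/4}e^{-|z|^2/2}(1,\sqrt2z)$. Replace sums by Gaussian
integrals, and let $\mathcal L$ be the Laplacian in $v$. Up to errors
$O(\lambda_m^{-1/2})$ in the coefficients, the covariance is the identity and
\begin{align*}
\Lambda'^{1/2}\mathcal A_3&=\pi^{-m/4}(2/3)^{m/2}\,\mathcal D_3,&
\mathcal D_3&=\partial_w^3+2\partial_w\mathcal L,\\
\Lambda'\mathcal A_4&=(2\pi)^{-m/2}\,\mathcal D_4,&
\mathcal D_4&=\partial_w^4+3\partial_w^2\mathcal L+\tfrac34\mathcal L^2 .
\end{align*}
The normalised terms of \eqref{eq:diff} are Lipschitz functions of these
coefficients and of the covariance. So it remains to evaluate them when $f_0$ is
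the standard Gaussian density.

Let $f_j$ be the density of
$\mathcal N(-\vartheta_j,1)\otimes\mathcal N(0,(1+h_j)I)$, and let
$\bar\vartheta$ be the average of the $\vartheta_j$. The columns of
$(v_j-v_n)_{j\le m}$ are independent Gaussian vectors with a common covariance,
whose determinant is $\sum_j\prod_{i\ne j}(1+h_i)$. Hence
\[
\frac{\mathcal I(f_1,\dots,f_n)}{\mathcal I(f_0,\dots,f_0)}
=\exp\Big(-\frac12\sum_j(\vartheta_j-\bar\vartheta)^2\Big)
\Big(\frac1n\sum_j\prod_{i\ne j}(1+h_i)\Big)^{1/2}.
\]
On the $j$th argument, $\partial_w$ acts as
$\partial_j=\partial/\partial\vartheta_j$, and $\mathcal L$ acts as
$\mathcal L_j=2\,\partial/\partial h_j$. Put $a=m/n$ and $b=1/n$. At the origin,
the derivatives of the first factor are
\[
\partial_1^2=-a,\quad\partial_1^4=3a^2,\quad\partial_1^6=-15a^3,\quad
\partial_1\partial_2=b,\quad\partial_1^3\partial_2=-3ab,\quad
\partial_1^3\partial_2^3=9a^2b+6b^3 .
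\]
Those of the second factor are $\mathcal L_1=a$, $\mathcal L_1^2=-a^2$ and
$\mathcal L_1\mathcal L_2=a^2-2b^2$. So, in units of
$\mathcal I(f_0,\dots,f_0)$,
\begin{align*}
\mathcal I(\mathcal D_4f_0)&=3a^2-3a^2-\tfrac34a^2=-\tfrac34a^2,\\
\mathcal I(\mathcal D_3^2f_0)&=-15a^3+12a^3+4a^3=a^3,\\
\mathcal I(\mathcal D_3f_0,\mathcal D_3f_0)
&=9a^2b+6b^3-12a^2b+4b(a^2-2b^2)=b(a^2-2b^2).
\end{align*}
Substitute these values in \eqref{eq:diff}. Since
$\eta\le\lambda_m^{-1/4}$, we get
\[
\Lambda'\,\frac{\hat\rho(0)-\rho_0(0)}{\rho_0(0)}
=\frac{\pi^{-m/2}}{n}\left[\frac{m(m-1)}{36}\Big(\frac23\Big)^m\kappa_3^2
-\frac{m^2}{32}\,2^{-m/2}\kappa_4\right]+O(\lambda_m^{-1/4}).
\]
Combining this with \eqref{eq:rho0} gives 2).\qed

\end{document}
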